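# The price of hiding a strongly monotone game: deterministic oracle complexity bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a hidden monotone game, the players reach a monotone latent game only through nonlinear representation maps. Preconditioning by the pseudo-inverse of the Jacobian recovers the convergence rates of the latent game, but these rates conceal both the work of preconditioning and the curvature of the maps. We quantify both costs for deterministic algorithms with exact feedback, in unrestricted dimension.

Let $\kappa$ be the condition number of a strongly monotone latent game, $K$ that of the Jacobian, $\Lambda$ a normalized curvature, and $D$ the initial latent distance. Assume that $\kappa$, $K$ and $D/\varepsilon$ exceed an absolute constant. If the Jacobian is accessed through matrix–vector products and $\Lambda\le\sqrt\kappa K^2$, the number of queries needed for latent accuracy $\varepsilon$ is
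$$K\kappa\log(D/\varepsilon)+K\kappa^{1/4}\sqrt\Lambda,$$
up to a fixed power of $\log\kappa$. If every query reveals the whole Jacobian and $\Lambda\le K^2$, the number is $\kappa\log(D/\varepsilon)+\Lambda$, up to the same factor. The lower bounds hold for two-player zero-sum games.

## 1. Introduction

When the strategies in a game are produced by neural networks, convexity in the strategies does not survive in the weights. Hidden games model this situation. A well-behaved latent game is played through a representation map $\chi$, and the players update only the inputs of $\chi$.

The early results on hidden games concern continuous-time dynamics [2, 3]. Sakos, Vlatakis-Gkaragkounis, Mertikopoulos and Piliouras [1] introduced a discrete-time method, preconditioned hidden gradient descent (PHGD). They proved that with exact gradients it converges geometrically in hidden strongly monotone games, and they concluded that the hidden layer entails no loss of speed. However, their contraction factor depends on $\chi$. Each iteration also applies a pseudo-inverse of the Jacobian, whereas automatic differentiation supplies only products with the Jacobian and its transpose. This leads to the following question:

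> *How much work does the hidden layer force on every algorithm, even one that can evaluate and differentiate the representation map?*

The closest work is that of D'Orazio et al. [4], who replace the pseudo-inverse with an inner least-squares loop. Their guarantee gives $O(\kappa^2\log(D/\varepsilon))$ outer iterations. With gradient descent as the inner solver, the standard bound for each iteration is $O(K^2\log\kappa)$ products, even for linear maps. The linear case of that method is studied further in [5]. Barakat et al. [6] give a lower bound for online gradient descent under hidden convexity. These results all concern particular algorithms.

For general deterministic algorithms, the lower bound inherited from ordinary games is $\Omega(\kappa\log(D/\varepsilon))$ [7, 8]. Products of two condition numbers are known to be necessary in decentralized and affinely constrained convex minimization [9, 10], where the auxiliary operator is linear.

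**Our results & techniques.** Under the assumptions in the abstract, we obtain the following deterministic complexities, up to a fixed power of $\log\kappa$.

| Access to the Jacobian | Number of queries | Range where the bounds match |
|---|---|---|
| Whole matrix | $\kappa\log(D/\varepsilon)+\Lambda$ | $\Lambda\le K^2$ |
| Products with vectors | $K\kappa\log(D/\varepsilon)+K\kappa^{1/4}\sqrt\Lambda$ | $\Lambda\le\sqrt\kappa K^2$ |

The first row shows that curvature has a price even when pseudo-inverses are free. The second row is the main result. Its first term shows that warm starts and single-loop schemes cannot amortize the cost of preconditioning over the latent iterations. Its second term shows that the curvature of the map interacts with the conditioning of the game, with exponent $1/4$.

This exponent has the same source in both directions. Moving the latent point by a distance $s$ has a cost that grows like $\sqrt s$. Our hard game forces about $\kappa$ successive moves at scale $D\kappa^{-3/2}$. Our algorithm is a recursive anchored proximal method whose step lengths have square roots summing to about $\kappa\sqrt{D\kappa^{-3/2}}$.

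We use several established ideas:

- Resisting rotations go back to Nemirovski [7].
- Our chain without critical points is modeled on those of Carmon, Duchi, Hinder and Sidford [11].
- Gates of width $Dn^{-3/2}$ in a monotone chain of length $n$ appear in the higher-order lower bound of Zhang et al. [12].
- We use Halpern's iteration [13] with a potential of the type in Diakonikolas [14].
- Accelerated inner solvers for Gauss–Newton steps are standard; see [15].

The new ingredients are the hard representation map, its coupling with the game, and the recursion that shortens the latent path.

## 2. Problem setup and preliminaries

Player $i$ chooses $\theta_i\in\mathbb R^{m_i}$, which determines a latent variable $x_i=\chi_i(\theta_i)\in\mathbb R^{d_i}$. Her loss is $f_i(\chi(\theta))$, where $\chi=(\chi_i)_i$. Write $J=D\chi$ for the Jacobian and $g=(\nabla_{x_i}f_i)_i$ for the latent gradient field. The control gradients are $v(\theta)=J(\theta)^\top g(\chi(\theta))$.

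**Definition 1.** A hidden game is *admissible* with parameters $(\mu,L,\sigma_{\min},\sigma_{\max},\beta,D)$ if:

1. $g$ is $\mu$-strongly monotone and $L$-Lipschitz, and its unique zero $x^*$ satisfies $\|\chi(0)-x^*\|\le D$;
2. $\sigma_{\min}^2I\preceq J(\theta)J(\theta)^\top\preceq\sigma_{\max}^2I$ for all $\theta$;
3. $J$ is $\beta$-Lipschitz in operator norm.

An *$\varepsilon$-solution* is a control profile $\theta$ with $\|\chi(\theta)-x^*\|\le\varepsilon$.

**Definition 2.** A *product query* $(\theta,u,w)$ returns
$$\chi(\theta),\qquad J(\theta)u,\qquad J(\theta)^\top w,\qquad v(\theta),\qquad g(\chi(\theta)),$$
together with the players' losses at $\theta$. A *Jacobian query* also returns the matrix $J(\theta)$.

Let $Q_{\rm prod}$ and $Q_{\rm Jac}$ be the least numbers of such queries with which a deterministic algorithm finds an $\varepsilon$-solution of every admissible game, in every dimension. The algorithm knows the parameters, may coordinate the players, and may compute freely between queries.

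*Remark 1.* Definition 1 retains the monotonicity, smoothness and singular-value hypotheses that [1] places on the latent game and the map. We omit its global regularity bounds on the composite losses. In particular, globally bounded gradients are incompatible with strong monotonicity on an unbounded latent space, and the latent space must be unbounded [4].

*Remark 2.* The latent layer is hidden in the sense that $g$ is observed only at points $\chi(\theta)$ that the players actually realize. The lower bounds allow the algorithm to read $g$ at those points. The upper bounds need only $v$.

**Notation.** We set
$$\kappa=\frac L\mu,\qquad K=\frac{\sigma_{\max}}{\sigma_{\min}},\qquad \rho=\frac{\sigma_{\min}^2}{\beta},\qquad \Lambda=\frac D\rho .$$
Thus $\rho$ is the latent distance over which a Gauss–Newton step is reliable. For linear maps, $\rho=\infty$ and $\Lambda=0$. The letters $c,C$ denote positive absolute constants. The notation $\widetilde O$ hides only an absolute constant and a fixed power of $\log(2\kappa)$.

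## 3. Matrix-free preconditioning and short latent paths

The algorithm has two layers. One realizes a requested latent point, and the other decides which points to request.

### 3.1. The cost of a latent move

**Lemma 1.** *Suppose that $\|\chi(\theta)-x\|\le s$, and let $\delta>0$.*

*(a) A point $\theta'$ with $\|\chi(\theta')-x\|\le\delta$ can be found with*
$$O\big(K\log(2+s/\delta)+K\sqrt{s/\rho}+s/\rho\big)$$
*product queries, or with $O(\log(2+s/\delta)+s/\rho)$ Jacobian queries.*

*(b) Given $v(\theta)$, the error of any estimate of $g(\chi(\theta))$ can be halved with $O(K)$ Jacobian products.*

Hence the relevant measures of a latent path $w_0,\dots,w_N$ are its number of points and the quantities
$$\operatorname{len}_p=\sum_j\|w_{j+1}-w_j\|^p,\qquad p\in\{1/2,1\}.$$

### 3.2. A recursive anchored method

To halve an error $r$, the extragradient method takes $O(\kappa)$ steps whose squared lengths sum to $O(r^2)$. This gives only $\operatorname{len}_{1/2}=O(\kappa^{3/4}\sqrt r)$. The following procedure does better.

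Let $h$ be $\nu$-strongly monotone and $M$-Lipschitz, with zero $z^*$. In this subsection and in the proof of Lemma 2, $\kappa$ stands for $M/\nu$.

**Procedure $\mathrm{HALVE}(h,\nu,M)$, started at $z$.** If $\kappa\le2^{10}$, take $\lceil4\kappa^2\rceil$ steps $x\leftarrow x-(\nu/M^2)h(x)$ and return the result. Otherwise, set
$$\lambda=\sqrt{\nu M},\qquad T=\lceil16(\sqrt\kappa+1)\rceil,\qquad x_1=u_1=z .$$
For $t=1,\dots,T$:

1. Obtain $y_t$ from $u_t$ by six successive calls of $\mathrm{HALVE}(h+\lambda(\cdot-x_t),\,\nu+\lambda,\,M+\lambda)$.
2. Set $x_{t+1}=(z+ty_t)/(t+1)$ and $u_{t+1}=y_t+x_{t+1}-x_t$.

Return $x_T$.

The inner problems have condition number $(M+\lambda)/(\nu+\lambda)=\sqrt\kappa$. The *path* of a call consists of its starting point, its evaluation points in order, and its output.

**Lemma 2.** *Let $r\ge\|z-z^*\|$, and suppose that each evaluation of $h$ has error at most $\eta\le Mr/(8\kappa^4)$. Then HALVE returns a point within $r/2$ of $z^*$. It makes $\widetilde O(\kappa)$ evaluations, and its path satisfies*
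$$\operatorname{len}_{1/2}=\widetilde O(\kappa^{1/4}\sqrt r),\qquad \operatorname{len}_1=\widetilde O(r).$$

## 4. Complexity analysis and results

We begin with the oracle that PHGD uses and then count Jacobian products. In all statements, $C_0$ is a sufficiently large absolute constant.

**Theorem 1 (full Jacobians).** *If $\kappa,K,D/\varepsilon\ge C_0$, then*
$$c\big(\kappa\log(D/\varepsilon)+\min\{\Lambda,K^2\}\big)\le Q_{\rm Jac}\le\widetilde O\big(\kappa\log(D/\varepsilon)+\Lambda\big).$$
*The lower bound holds for two-player zero-sum games.*

**Theorem 2 (products: lower bound).** *If $\kappa,K,D/\varepsilon\ge C_0$, then*
$$Q_{\rm prod}\ge cK\Big(\kappa\log(D/\varepsilon)+\min\{\kappa^{1/4}\sqrt\Lambda,\ \kappa K\}\Big).$$
*This holds for two-player zero-sum games. The first term is already necessary for linear maps and quadratic losses.*

**Theorem 3 (products: upper bound).** *If $\kappa,K,D/\varepsilon\ge C_0$, then*
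$$Q_{\rm prod}\le\widetilde O\big(K\kappa\log(D/\varepsilon)+K\kappa^{1/4}\sqrt\Lambda+\Lambda\big).$$
*The algorithm uses only $\widetilde O(\kappa\log(D/\varepsilon))$ control gradients. All its other queries concern the map alone.*

If $\Lambda\le\sqrt\kappa K^2$, or equivalently $\beta D\le\sqrt\kappa\,\sigma_{\max}^2$, then $\Lambda\le K\kappa^{1/4}\sqrt\Lambda$ and $\kappa^{1/4}\sqrt\Lambda\le\kappa K$. Theorems 2 and 3 therefore match in this range.

For comparison, suppose that $g$ could be queried at arbitrary latent points. One could then solve the latent game by extragradient and apply Lemma 1 once. The total cost would be $O((\kappa+K)\log(D/\varepsilon)+K\sqrt\Lambda+\Lambda)$, in which $\kappa$ multiplies neither $K$ nor $\Lambda$. The two products in Theorem 2 are thus the price of playing the game through the control layer.

Proofs are deferred to the appendices. The central object in the lower bound is the following map.

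**Lemma 3 (a slow stage).** *There is an absolute constant $C_1\ge1$ with the following property. Let $R\ge1$ and $k\ge2$ be integers, and let $\gamma,\lambda>0$ with $\gamma k\sqrt R\le1$. Then there are a smooth map*
$$\phi=(p,z):\mathbb R^{Rk}\to\mathbb R\times\mathbb R^{R(k-1)},\qquad \phi(0)=0,$$
*and a vector $y$ with $\|y\|\le1$, such that:*

*(a) $D\phi$ has singular values in $[\gamma/C_1,C_1]$ and is $(C_1\gamma/\lambda)$-Lipschitz. If $R=1$, then $\phi$ is linear.*

*(b) The input and output coordinates can be placed in one list, beginning with $p$ and ending with an input, with the following property. If $\theta,u,w$ vanish beyond position $t$, then $\phi(\theta)$, $D\phi(\theta)u$ and $D\phi(\theta)^\top w$ vanish beyond position $t+1$.*

*(c) If the last input in the list is zero, then $|p(\theta)-\langle y,z(\theta)\rangle|\le3\gamma\lambda(R-1)$.*

An algorithm can change $p$ quickly. However, it cannot move $p-\langle y,z\rangle$ out of a small interval before it has traversed the whole list. Our hard game joins many stages and keeps stage $j+1$ invisible while that quantity is small in stage $j$. The coupling is bilinear outside a small region, so the equilibrium remains spread over at least order $\kappa$ stages.

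## 5. Conclusion

In the stated ranges, the bounds above determine how far the deterministic guarantee of [1] can be improved, up to a power of $\log\kappa$. We have not tried to optimize that power. The bounds do not match for larger curvature, and we do not prove lower bounds for randomized algorithms.

## Appendix A. Proofs for Section 3

### Proof of Lemma 1

Rescaling $\theta$ changes neither $K$ nor $\rho$. We may therefore assume $\sigma_{\max}=1$, so that $\beta=1/(K^2\rho)$.

**A polynomial.** For $k\ge2$ and $u=\sin^2\varphi$ with $0\le\varphi\le\pi/2$, put
$$\pi_k(u)=\frac{\sin^2k\varphi}{k^2\sin^2\varphi},\qquad q_k(u)=\frac{1-\pi_k(u)}u .$$
Both are polynomials of degree less than $k$. Fejér's identity gives
$$1-\pi_k(u)=\frac2{k^2}\sum_{a,b=1}^k\sin^2((a-b)\varphi).$$
We claim that on $[0,1]$,
$$\tfrac1{36}\min\{1,k^2u\}\le1-\pi_k(u)\le1,\qquad 0\le q_k(u)\le k^2/3. \tag{A.1}$$

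The bound on $q_k$ follows from $|\sin j\varphi|\le|j|\sin\varphi$ and $\sum_{a,b}(a-b)^2=k^2(k^2-1)/6$. If $k^2u\ge2$, then $\pi_k(u)\le1/2$. Otherwise $k\varphi\le\pi/\sqrt2$, so $\sin j\varphi\ge j\sqrt u/3$ for $0\le j<k$. This gives $1-\pi_k(u)\ge(k^2-1)u/27\ge k^2u/36$ and proves (A.1).

**Part (a).** Let $e=x-\chi(\theta)\neq0$ and $G=JJ^\top$. For $0<\alpha\le1$, take the step $\Delta=\alpha J^\top q_k(G)e$, which costs $O(k)$ queries. Put $E=\langle e,(I-\pi_k(G))e\rangle$. By (A.1),
$$E\ge\tfrac1{36}\min\{1,k^2/K^2\}\|e\|^2,\qquad \|e-J\Delta\|^2\le\|e\|^2-\alpha E,\qquad \|\Delta\|^2\le\alpha^2k^2E/3 .$$
If $\alpha\beta\|e\|k^2\le1$, Taylor's formula bounds the new residual by
$$\|e\|-\frac{\alpha E}{2\|e\|}+\frac{\beta\alpha^2k^2E}{6}\le\Big(1-\frac{\alpha}{108}\min\{1,k^2/K^2\}\Big)\|e\| .$$

To reduce a residual bound $s$ to $s/2$, choose
$$k=1+\big\lceil\min\{K,(\beta s)^{-1/2}\}\big\rceil,\qquad \alpha=\min\{1,1/(\beta sk^2)\}.$$
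Since $k\le3K$, the number of queries is
$$O\big(K^2/(\alpha k)\big)=O(K^2/k+K^2\beta sk)=O\big(K+K\sqrt{s/\rho}+s/\rho\big).$$
Summing over $s,s/2,\dots$ proves the first bound.

With the full Jacobian, take $\Delta=\alpha J^+e$ and $\alpha=\min\{1,\rho/s\}$. The new residual is at most
$$(1-\alpha)\|e\|+\alpha^2\|e\|^2/(2\rho)\le(1-\alpha/2)\|e\| .$$
Each halving therefore costs $O(1+s/\rho)$ queries, which proves the second bound.

**Part (b).** Replace the estimate $\hat g$ by $\hat g+q_k(G)J(v-J^\top\hat g)$, with $k=1+\lceil K\rceil$. The error is multiplied by $\pi_k(G)$, whose norm is at most $35/36$. A constant number of repetitions halves it. ∎

### Proof of Lemma 2

We use induction on the depth of the recursion.

**Base case.** An exact step contracts distances by a factor of at most $1-1/(2\kappa^2)$. The evaluation errors contribute at most $2\eta/\nu\le r/4$ in total. The output is therefore within $e^{-2}r+r/4\le r/2$ of $z^*$. There are $O(1)$ iterates, all within $5r/4$ of $z^*$.

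**Setup.** Let $\kappa>2^{10}$, and translate so that $z=0$. Let $P(x)$ be the zero of $h+\lambda(\cdot-x)$, and put $Y=I-P$. Monotonicity of $h$ gives
$$\langle Y(x)-Y(x'),x-x'\rangle\ge\|Y(x)-Y(x')\|^2 . \tag{A.2}$$
The map $P$ fixes $z^*$ and is $\lambda/(\lambda+\nu)$-Lipschitz. Hence
$$\|x-z^*\|\le(\sqrt\kappa+1)\|Y(x)\|. \tag{A.3}$$

Write $Y_t=Y(x_t)$ and $e_t=y_t-P(x_t)$ for $t\le T$, and $W_t=Y_{t+1}-Y_t$ for $t<T$. For a finite sequence $a=(a_t)$, define
$$[a]=\Big(\sum_tt(t+1)\|a_t\|^2\Big)^{1/2}.$$
By Cauchy–Schwarz, $\sum_t\|a_t\|\le[a]$. Finally, put $A=\max_{t\le T}t\|Y_t\|$.

**Step 1: an energy inequality.** The update can be written in two ways:
$$x_{t+1}-x_t=-Y_t+e_t-\frac{x_{t+1}}t=-\frac{x_t+t(Y_t-e_t)}{t+1}. \tag{A.4}$$
Start from $\|W_t\|^2\le\langle Y_{t+1}-Y_t,x_{t+1}-x_t\rangle$. Use the first expression in (A.4) against $Y_{t+1}$ and the second against $Y_t$. Then multiply by $t(t+1)$ and substitute $-2\langle Y_{t+1},Y_t\rangle=\|W_t\|^2-\|Y_{t+1}\|^2-\|Y_t\|^2$. With
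$$E_t=\tfrac12t(t-1)\|Y_t\|^2+t\langle Y_t,x_t\rangle,$$
the result is
$$E_{t+1}+\tfrac12t(t+1)\|W_t\|^2\le E_t+t\langle(t+1)W_t+Y_t,e_t\rangle .$$

We have $E_1=0$. Applying (A.2) to $x_t$ and $z^*$ gives
$$E_t\ge\tfrac12t^2\|Y_t\|^2-tr\|Y_t\|\ge\tfrac14t^2\|Y_t\|^2-r^2 .$$
By summation, both $A^2/4$ and $[W]^2/2$ are at most $r^2+(A+[W])[e]$. Thus $(A+[W])^2\le12r^2+12(A+[W])[e]$, and so
$$A+[W]\le4r+12[e]. \tag{A.5}$$

**Step 2: the inner calls.** The warm starts satisfy $\|u_1-P(x_1)\|\le r$ and $u_{t+1}-P(x_{t+1})=W_t+e_t$. Their errors are therefore bounded by
$$r_1=r,\qquad r_{t+1}=\|W_t\|+\|e_t\|+rT^{-3/2}.$$

We apply the induction hypothesis to the six calls in round $t$, with radii $r_t,r_t/2,\dots,r_t/32$. Since $T\le17\sqrt\kappa$ and $\kappa>2^{10}$, each radius $r'$ is at least $r/(32T^{3/2})\ge r/\kappa^2$. Hence $\eta\le(M+\lambda)r'/(8(\sqrt\kappa)^4)$, as the hypothesis requires. It follows that $\|e_t\|\le r_t/64$.

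By the triangle inequality and (A.5),
$$[(r_t)]\le3r+2([W]+[e])\le11r+26[e]\le11r+\tfrac{26}{64}[(r_t)] .$$
Therefore
$$[(r_t)]\le19r,\qquad [e]\le0.3r,\qquad A\le8r .$$
Now (A.3) gives $\|x_T-z^*\|\le8r(\sqrt\kappa+1)/T\le r/2$.

**Step 3: the path.** We have $\|x_t-y_t\|\le9r/t$. Since $(t+1)x_{t+1}=tx_t-t(x_t-y_t)$, also $\|x_{t+1}\|\le9r$. By (A.4), the jump from $y_t$ to $u_{t+1}$ has length at most $18r/t$. The last jump, from $y_T$ to $x_T$, has length at most $9r/T$. These jumps contribute $O(\kappa^{1/4}\sqrt r)$ to $\operatorname{len}_{1/2}$ and $O(r\log\kappa)$ to $\operatorname{len}_1$.

For the inner paths we use $\sum_tr_t\le19r$ and, by Hölder's inequality,
$$\sum_t\sqrt{r_t}\le\Big(\sum_tt^2r_t^2\Big)^{1/4}\Big(\sum_{t\le T}t^{-2/3}\Big)^{3/4}\le C\kappa^{1/8}\sqrt r .$$
Deleting intermediate points from a path increases neither length.

Let $X(\kappa)$ be the supremum, over all runs satisfying the hypotheses, of the three ratios
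$$\frac{\#\text{evaluations}}{\kappa},\qquad\frac{\operatorname{len}_{1/2}}{\kappa^{1/4}\sqrt r},\qquad\frac{\operatorname{len}_1}{r\log(2\kappa)} .$$
There are $6T=O(\sqrt\kappa)$ inner calls, so the estimates above give $X(\kappa)\le C(1+X(\sqrt\kappa))$. The recursion has depth at most $\log_2\log_2\kappa$. Hence $X(\kappa)=\widetilde O(1)$. ∎

## Appendix B. The hard instances

### Proof of Lemma 3

**The linear part.** Divide $\theta$ into $R$ blocks of length $k$. Let $b_l=\theta_{l,1}$ and $a_l=\theta_{l,k}$ be the first and last entries of block $l$. Let $\xi$ be $\theta$ with these two entries of every block divided by $\sqrt k$. Define $z=A\theta$ by
$$z_{l,i}=\xi_{l,i}-\xi_{l,i+1},\qquad 1\le i<k .$$
Then $\|A\|\le2$. On a single block,
$$\|A^\top w\|^2=\frac{w_1^2+w_{k-1}^2}k+\sum_{i=2}^{k-1}(w_i-w_{i-1})^2 .$$
By Cauchy–Schwarz, $w_i^2\le2k\|A^\top w\|^2$ on that block. Summing over entries and blocks gives
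$$\|w\|\le\sqrt2\,k\,\|A^\top w\|. \tag{B.1}$$

The vector $n_l=(1,k^{-1/2},\dots,k^{-1/2},1)$, supported on block $l$, lies in $\ker A$ and has norm at most $\sqrt3$. Let $y$ have all entries equal to $\gamma\sqrt k$. Then $\|y\|\le1$ and
$$\langle y,A\theta\rangle=\gamma\sum_l(b_l-a_l).$$

**The nonlinear part.** Fix two smooth functions:

- $\zeta$ is odd, compactly supported, bounded by $2$, and equal to the identity on $[-1,1]$;
- $\omega:\mathbb R\to[0,1]$ is supported in $[-1,1]$, with $\omega(0)=1$ and $|\omega'|\le2$.

Note that $\omega'(0)=0$. Put $\psi(u)=\zeta(8u)/8$, so that $\psi'(0)=1$ and $|\psi|\le1/4$. Define
$$F(\theta)=a_R+\sum_{l<R}\big[\zeta(a_l)-\omega(a_l)\psi(b_{l+1})\big],\qquad p(\theta)=\langle y,A\theta\rangle+\gamma\lambda F(\theta/\lambda). \tag{B.2}$$
Part (c), the identity $\phi(0)=0$, and linearity for $R=1$ are immediate.

**Part (a).** We have $\|\nabla F\|\le C\sqrt R$ and $\|\nabla^2F\|\le C$. These give the upper bound on the singular values and the Lipschitz bound.

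For the lower bound, fix an argument of $F$. Let $l$ be the first index below $R$ with $|a_l|<1$, or let $l=R$ if there is none. Then $\partial F/\partial b_l=0$ and $\partial F/\partial a_l\ge1/2$. Hence $\langle\nabla F,n_l\rangle\ge1/2$.

Consider $u=w_0\gamma\nabla F+A^\top w$. Pairing with $n_l$ gives $|w_0|\le2\sqrt3\,\|u\|/\gamma$. Then (B.1) gives
$$\|w\|\le\sqrt2\,k\,(1+C\sqrt R)\|u\|\le C\|u\|/\gamma .$$
So the Jacobian of $(\gamma\lambda F(\theta/\lambda),A\theta)$ has smallest singular value at least $c\gamma$. The map $\phi$ is this map followed by the shear $(s,z)\mapsto(s+\langle y,z\rangle,z)$. The shear and its inverse have norm at most $2$, which proves (a).

**Part (b).** List $p$ first. Then, block by block, list
$$\theta_{l,1},\ z_{l,1},\ \theta_{l,2},\ \dots,\ z_{l,k-1},\ \theta_{l,k}.$$
The matrix $A$ connects only neighbors in this list, so it remains to examine $\nabla p$. By (B.2):

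- $\partial p/\partial a_l=0$ whenever $a_l=0$;
- $\partial p/\partial b_{l+1}=0$ whenever $a_l=b_{l+1}=0$;
- $p$ does not depend on the interior entries of any block.

Since $b_1$ directly follows $p$ and $b_{l+1}$ directly follows $a_l$, this proves (b). ∎

### The latent game

**A bilinear form with a flat center.** Let $\Psi$ be the even convex function with $\Psi(0)=\Psi'(0)=0$ and $\Psi''=2|\zeta''|$. It vanishes on $[-1,1]$ and has bounded derivative. Set $B_0(u,v)=uv$. For $\tau>0$, set
$$B_\tau(u,v)=uv-\tau^2\zeta(u/\tau)\zeta(v/\tau)+\tau^2\Psi(u/\tau)-\tau^2\Psi(v/\tau).$$
Because $|\zeta|\le2$, the function $B_\tau$ is convex in $u$ and concave in $v$. Moreover,
$$\|\nabla^2B_\tau\|\le C,\qquad\|\nabla B_\tau-\nabla B_0\|\le C\tau,\qquad\nabla B_\tau=0\ \text{ on }[-\tau,\tau]^2. \tag{B.3}$$

**The game.** Each of two players uses $2n$ copies of $\phi$, called stages. Their latent variables are $x=(p_j,z_j)_{j\le2n}$ and $x'=(p'_j,z'_j)_{j\le2n}$. Put $s_j=p_j-\langle y,z_j\rangle$ and $s'_j=p'_j-\langle y,z'_j\rangle$.

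Fix $0<\mu_0\le1$, $\tau\ge3\gamma\lambda(R-1)$ and $b>0$. The first player minimizes, and the second maximizes,
$$
\begin{aligned}
f_\tau(x,x')={}&\frac{\mu_0}2\big(\|x\|^2-\|x'\|^2\big)-bp_1+\sum_{j\le2n}\langle z_j,z_j'\rangle\\
&+\sum_{j<2n}\Big[\|y\|^2p_{j+1}p'_{j+1}+B_\tau(s_j,p'_{j+1})+B_\tau(p_{j+1},s'_j)\Big].
\end{aligned}\tag{B.4}
$$
The field $g_\tau=(\nabla_xf_\tau,-\nabla_{x'}f_\tau)$ is $\mu_0$-strongly monotone. It is $C_2$-Lipschitz for an absolute constant $C_2$.

Concatenate the lists from Lemma 3(b), and call a position in the resulting list a *level*. Corresponding coordinates of the two players have the same level. Each stage occupies $S=1+R(2k-1)\ge Rk$ levels.

**Lemma B.1.** *If a product query is supported on levels at most $t$, then every vector in the answer is supported on levels at most $t+2$.*

*Proof.* By Lemma 3(b), the vectors $\chi(\theta)$, $Ju$ and $J^\top w$ are supported on levels at most $t+1$. The same then holds for the gradients of all terms of (B.4) other than the $B_\tau$ terms.

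Consider the two $B_\tau$ terms with index $j$. If the last level of stage $j$ is at most $t$, they involve only levels at most $t+1$. Otherwise, Lemma 3(c) gives $|s_j|,|s_j'|\le\tau$, and $p_{j+1}=p'_{j+1}=0$. In that case their gradients vanish by (B.3).

Thus $g_\tau(\chi(\theta))$ is supported on levels at most $t+1$. One more application of Lemma 3(b) handles $v=J^\top g_\tau$. ∎

**Lemma B.2.** *Choose $b$ so that the zero $X_0$ of $g_0$ has norm $D/2$. Then the coordinates of $X_0$ satisfy*
$$\Big(\sum_{j>n}\big(p_j^2+p_j'^2\big)\Big)^{1/2}\ge\frac D6e^{-2\mu_0n}.$$
*The zero $X_\tau$ of $g_\tau$ satisfies $\|X_\tau-X_0\|\le C\tau\sqrt n/\mu_0$.*

*Proof.* The vector $X_0$ is nonzero and proportional to $b$, so the choice of $b$ is possible. With the convention $p_{2n+1}=p'_{2n+1}=0$, the bilinear part of $f_0$ is
$$x^\top Hx'=\sum_{j\le2n}\Big[\langle z_j-p_{j+1}y,\ z_j'-p'_{j+1}y\rangle+p_jp'_{j+1}+p_{j+1}p'_j\Big].$$
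The matrix $H$ is symmetric. The equilibrium equation is therefore $(\mu_0-\mathrm iH)(x+\mathrm ix')=be_1$, where $e_1$ is the unit vector of $p_1$.

Write $P_j=p_j+\mathrm ip'_j$ and $Z_j=z_j+\mathrm iz'_j$. The $z$-equations give $Z_j=P_{j+1}y/(1+\mathrm i\mu_0)$. For $2\le j\le2n$, the $p$-equations then read
$$\mu_0\Big(1+\frac{\|y\|^2}{1+\mathrm i\mu_0}\Big)P_j=\mathrm i(P_{j-1}+P_{j+1}).$$
Hence $M_j=\max\{|P_j|,|P_{j+1}|\}$ satisfies $M_{j-1}\le(1+2\mu_0)M_j$. It follows that $|P_j|\le e^{2\mu_0n}M_{j+n}$ for $j\le n$. Since $\|Z_j\|\le|P_{j+1}|$,
$$\frac{D^2}4\le2\sum_j|P_j|^2\le6e^{4\mu_0n}\sum_{j>n}|P_j|^2 .$$
This proves the first claim.

By (B.3), $\|g_\tau-g_0\|\le C\tau\sqrt n$ everywhere. Strong monotonicity now gives the second claim. ∎

### From levels to arbitrary algorithms

Fix a deterministic algorithm that makes at most $T$ queries. Give each player $3(T+1)$ *padding pairs*. Each pair consists of one new control coordinate, mapped identically to one new latent coordinate. The new latent coordinates enter only the $\mu_0$-term of (B.4). Since $\gamma/C_1\le1\le C_1$, padding preserves the singular-value bounds.

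For square orthogonal matrices $U_i,V_i$, consider the rotated game with maps $V_i\chi_i(U_i^\top\theta_i)$ and objective $f_\tau(V_1^\top x,V_2^\top x')$. It has the same parameters as the original.

**Lemma B.3.** *The rotations can be chosen so that the algorithm's output, in unrotated coordinates, is supported on the padding and on levels at most $2T$.*

*Proof.* We fix the columns of $U_i$ and $V_i$ gradually. After $q$ queries, the fixed columns will be those of levels at most $2q$ and those of at most $3q$ padding pairs per player.

At the next query, process $\theta_i$, $u_i$ and $w_i$ in turn. If a vector has a nonzero component orthogonal to the fixed columns of its space, normalize that component and make it the column of an unused padding coordinate. The query now lies in the span of fixed columns. In unrotated coordinates, it is supported on used padding coordinates and on levels at most $2q$.

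Next, extend the orthonormal systems arbitrarily to fix the partners of the new padding coordinates and the columns of the next two levels. By Lemma B.1, the answer depends only on columns that are now fixed. It is therefore consistent with every completion of the matrices.

Finally, treat the output like a query vector, and complete the matrices. ∎

## Appendix C. Proofs of Theorems 1–3

### Proof of Theorem 3

Start from $\chi(0)$ and run $\mathrm{HALVE}(g,\mu,L)$ repeatedly, with radii $r=D,D/2,\dots$, until the latent error is at most $\varepsilon/2$. In the phase with radius $r$, put $\eta=Lr/(8\kappa^4)$ and $\delta=\eta/(2L)$.

To evaluate $g$ at a requested point $x$:

1. Use Lemma 1(a) to move the current $\theta$ until $\|\chi(\theta)-x\|\le\delta$.
2. Query $v(\theta)$.
3. Use Lemma 1(b) to refine the previous gradient estimate until it is within $\eta/2$ of $g(\chi(\theta))$.

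The resulting error is at most $\eta$, so Lemma 2 applies.

Let $s$ be the distance from the previous requested point. Step 1 begins with residual at most $s+2\delta$. Step 3 begins with error $O(L(s+\delta))$, except at the very first evaluation, where the estimate $0$ has error $O(LD)$. Since $s=\widetilde O(r)$ and $\delta=r/(16\kappa^4)$, the evaluation costs
$$O\Big(K\log\kappa+K\sqrt{(s+2\delta)/\rho}+(s+2\delta)/\rho\Big)$$
queries.

By Lemma 2, a phase costs $\widetilde O(K\kappa+K\kappa^{1/4}\sqrt{r/\rho}+r/\rho)$ queries and uses $\widetilde O(\kappa)$ control gradients. Sum over the $O(\log(D/\varepsilon))$ phases; the last two terms form geometric series. A final application of Lemma 1(a) realizes the latent output to accuracy $\varepsilon/2$ within the same bound. ∎

### Proof of Theorem 2

**Scaling.** Set $\mu_0=C_2/\kappa$ and $\gamma=C_1^2/K$. For $C_0$ large enough, $\mu_0\le1$ and $\gamma\le1/2$. Multiply the objective by $\mu/\mu_0$, and precompose the maps with multiplication by $\sigma_{\max}/C_1$.

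The game is then $\mu$-strongly monotone and $L$-Lipschitz, and the singular values lie in $[\sigma_{\min},\sigma_{\max}]$. If $\beta>0$, take $\lambda=\sigma_{\max}^2\gamma/(C_1\beta)$. The Jacobian is then $\beta$-Lipschitz, and
$$\gamma\lambda=C_1^3\rho .$$
These scalings change neither the supports nor the latent equilibrium.

For an integer $1\le R\le1/(4\gamma^2)$, take $k=\lfloor1/(\gamma\sqrt R)\rfloor\ge2$. Then $S\ge cK\sqrt R$. Suppose that an algorithm makes $T\le nS/2$ queries. By Lemma B.3, its output in a suitable rotated game has $p_j=p'_j=0$ for all $j>n$. By Lemma B.2, its error is at least
$$\frac D6e^{-2\mu_0n}-\frac{C\tau\sqrt n}{\mu_0}. \tag{C.1}$$

**The first term.** Take
$$R=1,\qquad\tau=0,\qquad n=\Big\lfloor\frac{\log(D/(7\varepsilon))}{2\mu_0}\Big\rfloor .$$
The maps are linear, the losses are quadratic, and the equilibrium has norm $D/2$. The quantity (C.1) exceeds $\varepsilon$. Therefore
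$$Q_{\rm prod}>nS/2\ge cK\kappa\log(D/\varepsilon).$$

**The second term.** We may assume $\beta>0$. Take $n=\lceil1/\mu_0\rceil$ and $\tau=c_1D\mu_0^{3/2}$. Choose the absolute constant $c_1$ so small that the second term of (C.1) is at most $e^{-4}D/12$.

The equilibrium then has norm at most $D$. Since $\mu_0n\le2$, the quantity (C.1) is at least $e^{-4}D/12$, which exceeds $\varepsilon$ once $C_0\ge700$. Set
$$R=\min\Big\{1+\Big\lfloor\frac{\tau}{3C_1^3\rho}\Big\rfloor,\ \Big\lfloor\frac1{4\gamma^2}\Big\rfloor\Big\}.$$
Then $\tau\ge3\gamma\lambda(R-1)$, as the construction requires, and $R\ge c\min\{\Lambda\kappa^{-3/2},K^2\}$. Hence
$$Q_{\rm prod}>nS/2\ge c\kappa K\sqrt R\ge cK\min\{\kappa^{1/4}\sqrt\Lambda,\ \kappa K\}.$$
The larger of the two lower bounds is at least half their sum. ∎

### Proof of Theorem 1

**Upper bound.** Repeat the proof of Theorem 3, using the Jacobian version of Lemma 1(a) and the exact formula $g=(JJ^\top)^{-1}Jv$. A phase now costs $\widetilde O(\kappa+r/\rho)$ queries.

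**The first term of the lower bound.** This is the classical bound [7, 8]. It also follows from (B.4) with $\tau=0$, with $y$ and all $z$-variables deleted, and with $\chi=\sigma_{\max}I$. Give $p_j,p_j'$ and their controls level $j$. In Lemma B.3 take $U_i=V_i$, so that the Jacobian reveals nothing. The estimate of Lemma B.2 then gives $c\kappa\log(D/\varepsilon)$.

**The second term of the lower bound.** Assume $\beta>0$. Use the function $F$ of (B.2) on $\mathbb R^R$, with $a_l=b_l=\theta_l$. The arguments in the proof of Lemma 3 give:

- $1/2\le\|\nabla F\|\le C\sqrt R$ and $\|\nabla^2F\|\le C$;
- $\partial_lF(\theta)=0$ whenever $l\ge2$ and $\theta_{l-1}=\theta_l=0$;
- $|F(\theta)|\le3(R-1)$ whenever $\theta_R=0$.

Give the first player the scalar map $\chi_1(\theta)=2\sigma_{\min}\lambda F(\theta/\lambda)$, where
$$\lambda=C\sigma_{\min}/\beta,\qquad R=1+\lfloor c\min\{\Lambda,K^2\}\rfloor .$$
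For suitable constants, this map is admissible, and $|\chi_1(\theta)|\le D/2$ whenever $\theta_R=0$. Give the second player the scalar map $\theta\mapsto\sigma_{\max}\theta$, and use the objective $\frac\mu2(x-D)^2-\frac\mu2x'^2$.

Add control coordinates on which $\chi_1$ does not depend, and rotate the first player's control space as in Lemma B.3. The whole Jacobian of $\chi_1$ is a single gradient, so each query exposes at most one more coordinate of the chain. After fewer than $R$ queries, the output has $\theta_R=0$ and hence error at least $D/2$. Combining the two lower bounds completes the proof. ∎
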